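# Partitioning a Corpus into Unbiased Information Packets

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Procaccia measure the bias of an information packet by the intercept of a least-squares fit to its sources, and show that keeping $m$ out of $km$ random sources can make it small. We ask what is possible when nothing may be discarded. Suppose that evidence is $d$-dimensional, with a density that is Lipschitz on a convex body around the origin and positive at the origin. Suppose also that support is a Lipschitz function of evidence plus Gaussian noise. For fixed $m\ge d+2$, we prove that with high probability as $k$ grows, the entire corpus can be split into $k$ packets, *each* with bias at most $k^{-\alpha+o(1)}$, where

$$\alpha=m-1-\frac{m-d}{(m-1)(m-d)+d}.$$

The exponent is optimal, even for the worst packet of a lottery that merely gives each source a positive chance. The ground truth need not be unbiased, so the same corpus can also be split into packets that all display any prescribed bias.

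## 1. Introduction

A citizens' assembly owes much of its legitimacy to the way its members are chosen. Anyone might be picked, and considerable effort goes into making the chances equal (Flanigan et al., 2021). The material that members read is chosen very differently: a curator decides which sources they will see.

Halpern & Procaccia, in *Unbiased Information Packets*, give a mathematical account of this task. A source is a point $(x,y)$, where $x$ is the strength of its evidence and $y$ is the strength of its support for a proposal. The bias of a packet is the intercept of its ordinary least squares (OLS) fit, that is, the support predicted in the absence of evidence. Their procedure splits $km$ sources into $k$ arbitrary packets and keeps the best. Under an unbiased linear model, this lowers the bias from order $1/\sqrt k$ for the whole corpus to order $1/k$.

The gain appears to come from the power to exclude, which is also the power that an assembly has most reason to distrust. This suggests the following question.

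> *Can every source be placed in an unbiased packet? If so, how small can the bias of the worst packet be?*

### 1.1. Overview of Our Model and Results

We keep the definition of bias and the Gaussian noise of Halpern & Procaccia. We allow multi-dimensional evidence, which they leave open, and any Lipschitz ground truth. In return, we assume that evidence has a regular density and that $m\ge d+2$.

Theorems 1 and 3 show that the worst bias in the best partition is $k^{-\alpha+o(1)}$. For scalar evidence,

$$\alpha=\frac{(m-1)^3}{(m-1)^2+1},$$

which is $8/5$ for $m=3$ and about $8.89$ for $m=10$. Thus the *worst* packet of a good partition is polynomially better than the *best* packet of an arbitrary one. The result has two consequences.

First, sources can be chosen by sortition. Drawing one of the $k$ packets uniformly gives each source probability exactly $1/k$, whatever it says, and every possible outcome has tiny bias. No lottery that gives all sources a chance has a better worst-case exponent.

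Second, the measure can be gerrymandered. Subtracting a constant $b$ from all support values shows that the same corpus can be split into packets that all have bias $b\pm k^{-\alpha+o(1)}$. This is an extreme form of Simpson's (1951) paradox. A curator can publish every source, inside packets that all pass the test, even though the corpus is strongly biased.

The packets can also be given a prescribed shape. Theorem 2 shows that, for any bounded continuous measure of quality, the partition can nearly match the average quality of any law of nondegenerate unbiased packets with the right marginals.

The main difficulty is to place the last few sources. We first cover almost all sources, in such a way that many of the packets formed are *independent of the uncovered sources*. We then break up some of these packets and deal their members out again together with the uncovered sources. This step uses the nonlinearity of the intercept: one source can balance two different packets at once, because both its evidence and its support matter.

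### 1.2. Related Work

Choosing a subsample whose estimate is unusually accurate is known as super-teaching (Ma et al., 2018). Barak-Pelleg & Berend (2026) obtain error roughly $m!/n^m$ for the mean of $m$ out of $n$ samples. These results concern a single subset. Balanced sampling (Deville & Tillé, 2004) and unbiased dataset pruning (Schuller & Ganacim, 2026) control inclusion probabilities, but they balance averages, for which the parts must agree with the whole. To our knowledge, the partition problem for a regression coefficient has not been studied.

Our partition is a perfect matching in a sparse random hypergraph. For independent edges this is Shamir's problem, solved by Johansson et al. (2008) and again by Frankston et al. (2021). Those theorems do not apply directly, because all our edges are determined by just $km$ random points. Müyesser & Pokrovskiy (2022) find perfect matchings with dependent edges in random subsets of groups, in a much denser regime.

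We borrow the nibble (Rödl, 1985), the idea of absorption (Rödl et al., 2006), and the spread lemma (Alweiss et al., 2021; Frankston et al., 2021). Extracting independent samples from a weakly dependent family is a familiar idea in percolation (see Liggett et al., 1997).

## 2. Terminology

Fix $d\ge1$ and $m\ge d+2$, and let $n=km$. A *source* is a point $(x,y)\in\mathbb R^d\times\mathbb R$, and a *packet* consists of $m$ sources. A collection of sources is *nondegenerate* if its evidence vectors affinely span $\mathbb R^d$. The OLS intercept of a nondegenerate packet is

$$\mathsf{bias}=\sum_i w_iy_i,\qquad w_i=\frac1m-\langle x_i-\bar x,\,S^{-1}\bar x\rangle, \tag{1}$$

where $\bar x$ is the mean evidence and $S=\sum_i(x_i-\bar x)(x_i-\bar x)^T$. The *weights* $w_i$ satisfy $\sum w_i=1$ and $\sum w_ix_i=0$. They are unchanged by invertible linear maps of the evidence.

We also need the effect of adding a source. Write $\tilde x=(1,x)$, with coordinates indexed from $0$. Let $W$ be a nondegenerate collection of $m-1$ sources, with Gram matrix $G=\sum_j\tilde x_j\tilde x_j^T$ and OLS coefficient vector $\beta$. For $v=(x,y)$, the Sherman–Morrison formula gives

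$$\mathsf{bias}(v,W)=\beta_0+w_v\,(y-\langle\beta,\tilde x\rangle),\qquad w_v=\frac{(G^{-1}\tilde x)_0}{1+\langle\tilde x,G^{-1}\tilde x\rangle}. \tag{2}$$

Adding $v$ lowers the weight of the $j$th member of $W$ by $w_v\langle\tilde x_j,G^{-1}\tilde x\rangle$.

In a *regular model*, the corpus consists of $n$ independent sources with $X\sim\mathcal D$ and $Y\sim\mathcal N(f^\star(X),\sigma^2)$. Here $\sigma>0$ and $f^\star$ is Lipschitz. The distribution $\mathcal D$ is supported on a compact convex set with the origin in its interior, and its density is Lipschitz on that set and positive at the origin. Let $p$ be the density of a source. By rescaling, we assume in the proofs that $\sigma=1$ and that the density of $\mathcal D$ is bounded below on the unit ball.

Let $\mathsf{part}$ be the minimum, over partitions of the corpus into $k$ packets, of the largest absolute bias of a packet. Let

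$$\mathsf{cover}=\max_v\ \min_{P\ni v}|\mathsf{bias}(P)|,$$

where $v$ ranges over the corpus and $P$ over its packets. Clearly $\mathsf{cover}\le\mathsf{part}$. Moreover, a lottery that gives every source a positive chance must use a packet with absolute bias at least $\mathsf{cover}$.

Finally, put

$$a=\frac1{(m-1)(m-d)+d},\qquad \alpha=m-1-(m-d)a .$$

We will use the following consequences of $m\ge d+2$:

$$\frac{1-da}{m-1}=(m-d)a,\qquad \alpha\ge\frac65+2a,\qquad (d+1)a<\frac12. \tag{3}$$

The notation $\tilde O$ hides powers of $\log n$, and constants may depend on everything except $k$. *High probability* means $1-o(1)$, and *overwhelming probability* means $1-n^{-\omega(1)}$.

## 3. Theoretical Analysis

A typical source lies in about $n^{m-1}$ packets, which suggests the exponent $m-1$. The exceptions are sources with almost no evidence and extreme support. Such a source can be offset by partners who lean the other way. Alternatively, it can be deprived of weight by partners whose evidence lies very close to a hyperplane through the origin. The hardest sources are those for which the two remedies cost the same, and they determine $\alpha$.

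### 3.1. Upper Bound

**Theorem 1.** *In every regular model with fixed $m\ge d+2$, and for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\Pr\left[\mathsf{part}\le k^{-\alpha+\varepsilon}\right]=1.$$

The following refinement is proved in Appendix A.7.

**Theorem 2.** *In the same setting, let $\pi^\star$ be an exchangeable law on nondegenerate packets of bias zero, under which each source has density $p$. Let $\Phi$ be a continuous symmetric function from packets to $[0,1]$, and let $\eta>0$. With high probability, the bound of Theorem 1 is met by a partition on which the average of $\Phi$ is at least $\mathbb E_{\pi^\star}\Phi-\eta$.*

For example, suppose that $\mathcal D$ is symmetric, $f^\star$ is odd, and $m\ge 2d$ is even. Then $\pi^\star$ may consist of $m/2$ independent sources and their mirror images $(-x,-y)$, in random order.

We begin with the objects used in the proof.

**Parameters.** We may assume $\varepsilon\le1/20$. Let $\delta=n^{-\alpha+\varepsilon}$, and call a packet *good* if its absolute bias is at most $\delta$. Since $\varepsilon$ is arbitrary, it suffices to show $\mathsf{part}\le2\delta$.

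Let $T=n^{\varepsilon'}$ and $\theta=T^{-4}$. Finitely many factors $T^{O(1)}$ appear below, with exponents depending only on $m$ and $d$. We choose $\varepsilon'>0$ so small that each is at most $n^{\varepsilon a/(10m)}$.

**A frame.** Fix $u_1,\dots,u_{m-1}\in\mathbb R^d$ of norm less than $1/2$ such that:

- $\sum u_j=0$, and $\sum u_ju_j^T$ is a positive multiple of the identity;
- each first coordinate $u_{j,1}$ is nonzero;
- any $d-1$ of the vectors remain linearly independent after the last coordinate is deleted.

To obtain them, take a generic family with sum zero, whiten it, rotate it generically, and shrink it.

Consider a source $v$ with evidence $x$, and $m-1$ *partners* whose evidence vectors are within a small distance $\kappa$ of $u_1,\dots,u_{m-1}$. Their Gram matrix is within $O(\kappa)$ of a fixed diagonal matrix. Equations (1) and (2) give three facts.

- **(F1)** If $|x|\le\kappa$, all $m$ weights are $1/m+O(\kappa)$.
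- **(F2)** If $|x|\ge1$, then $w_v=O(1/|x|)$, and the other weights are $1/(m-1)+O(\kappa+1/|x|)$.
- **(F3)** If $\kappa=0$ and $x=u_j$, all weights are at least $1/(2(m-1))$.

For (F3), let $H$ be the hat matrix of the frame. Partner $i$ has weight $(1-H_{ij}/(1+H_{jj}))/(m-1)$, and $|H_{ij}|\le\sqrt{H_{jj}}\le(1+H_{jj})/2$. The source $v$ has the same weight as partner $j$.

**Seeds.** Let $z_j=(u_j,u_{j,1})$. These points lie on the hyperplane $y=x_1$, so each packet $O_j=(z_1,\dots,z_{m-1},z_j)$ has bias zero.

Fix a small constant $\kappa$. Let $\psi_j\ge0$ be a smooth function on packets that equals $1$ when each source is within $\kappa$ of its counterpart in $O_j$, and vanishes unless each is within $2\kappa$. A *seed* is generated as follows:

1. Choose $j\in\{1,\dots,m-1\}$ uniformly.
2. Draw a packet with density proportional to $\psi_j\cdot\mathbb I[\text{good}]$. By (F3), the normalizing constant is $\Theta(\delta)$.
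3. Multiply all evidence by $\tau=\log^{-2}n$, and order the sources at random.

Let $\pi_0$ be the law of a seed.

**Reserves.** Let $\Lambda=\sqrt{2(1-da+\varepsilon)\log n}$, and let $B(x)$ be the ball of radius $1/\log n$ around $x$. For integers $j$ with $|j|\le\Lambda+1$, define regions and masses

$$\begin{aligned}
\Omega_*&=B(0)\times[-m,m], & \rho_*&=T^{-6},\\
\Omega_j&=\textstyle\bigcup_iB(u_i)\times\left[-\frac j{m-1}-m,\ -\frac j{m-1}+m\right], & \rho_j&=T^{-5}e^{-j^2/(2(m-1)^2)}.
\end{aligned}$$

Spread each mass uniformly over its region. On $\Omega_j$ we have $p\ge n^{-o(1)}e^{-j^2/(2(m-1)^2)}$, and on $\Omega_*$ the density $p$ is bounded below. Hence the resulting total density is at most $o(1)\cdot p$.

It follows that $p$ is a mixture of these uniform laws and a remaining density $q=(1+o(1))p$. Accordingly, we split the corpus into *reserves* $R_*$ and $R_j$, and a *main pool* with density $q$. Given their sizes, the pools are independent i.i.d. samples.

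We need seven lemmas. The first is a weak form of the inequality of Kim & Vu (2000). Proofs that are not given here appear in Appendix A.

**Lemma 1.** *Let $f\ge0$ be a function of $s=O(1)$ variables. Let each variable range over its own independent i.i.d. sample of size at most $N\le n$. Suppose that for every $J\subseteq[s]$, including $J=\emptyset$, integrating out the variables in $J$ leaves a function bounded by $\mu/N^{|J|}$. Then the sum of $f$ over all tuples is $\tilde O(\mu)$ with overwhelming probability. The same holds for tuples of distinct members of a single sample.*

Call a set of sources *dispersed* if, for every $W$ whose Gram matrix has least eigenvalue at least $n^{-2a-1/10}$, at most $\log^2n$ of its members $v$ make $(v,W)$ good. This property passes to subsets.

**Lemma 2.** *The corpus is dispersed with high probability.*

The next lemma solves the problem fractionally.

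**Lemma 3.** *There is an exchangeable measure $\pi$ on good packets, with density $g$ relative to $q^{\otimes m}$, such that:*

1. *its total mass is $1-\tilde O(\theta^2)$, and the one-source marginals of $g$ are at most $1$;*
2. *$g\le T^{O(1)}/\delta$, and all marginals of $g$ on fewer than $m$ sources are at most $T^{O(1)}$;*
3. *$\pi\ge\gamma\pi_0$, where $1/\gamma=\tilde O(1)$.*

We round this solution in a way that leaves independent seeds among the packets.

**Lemma 4.** *Let $n/2\le N\le n$. On one probability space there exist $N$ i.i.d. sources with density $q$, a family of disjoint good packets among them with uncovered set $L_0$, and an i.i.d. sequence of seeds independent of $L_0$, with the following property. With high probability, $|L_0|=\tilde O(\theta^2n)$ and the first $\theta n/\tilde O(1)$ seeds belong to the family.*

*Proof.* Draw sources $Z_1,\dots,Z_N$. Give each ordered $m$-tuple $I$ of distinct indices the mass

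$$c(I)=\frac{g(Z_I)}{m(N-1)\cdots(N-m+1)}.$$

Let $c(i)$ be the total mass of tuples containing $i$, and let $c(i,j)$ be that of tuples containing both $i$ and $j$. Since $\delta N^{m-1}=\Omega(n^{2a})$, Lemmas 1 and 3 show that with overwhelming probability

$$c(i)=\tilde O(1)\quad\text{and}\quad c(i,j)=\tilde O(n^{-a})\qquad\text{for all } i\ne j. \tag{4}$$

Independently mark each tuple $I$ a Poisson number of times, with mean $\theta c(I)$. Let $M$ be the set of tuples that are marked once and meet no other marked tuple. Let $U$ be the set of indices in no marked tuple.

Appendix A.4 shows that with high probability $|M|\ge\theta N/(2m)$, and that $M$ together with disjoint good packets inside $U$ covers all but $\tilde O(\theta^2n)$ sources. The packets inside $U$ are chosen using only the sources in $U$ and fresh randomness. In particular, given the marks, $L_0$ is constructed without looking at the sources in $M$.

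We now resample the tuples of $M$ one at a time. Each is drawn from its conditional law given the marks and all other current sources. This preserves the joint law of sources and marks, and it does not change $L_0$.

By the formula for Poisson probabilities, the conditional law of $Z_I$ for $I\in M$ is proportional to

$$e^{-\theta C_I(\zeta)}\,\pi(d\zeta),$$

where $C_I(\zeta)$ is the total mass of tuples meeting $I$ when $Z_I=\zeta$. Sample it by rejection: propose $\zeta$ from the normalization of $\pi$, and accept if an independent uniform variable is at most $e^{-\theta C_I(\zeta)}$.

Let $(\zeta_r,V_r)$ be the first proposal and uniform variable used in the $r$th resampling. These pairs form an i.i.d. sequence that is independent of $L_0$. Before step $r$, the current sources are an i.i.d. sample from $q$, independent of $\zeta_r$. Append the members of $\zeta_r$ to this sample. By Lemma 1, as in (4), the tuples meeting them have total mass $\tilde O(1)$ with overwhelming probability. This mass bounds $C_I(\zeta_r)$.

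Hence, with high probability, every first proposal with $V_r\le1/2$ is accepted. By Lemma 3, a proposal can be generated so that with probability at least $\gamma$ it is drawn from $\pi_0$. The first proposals of this kind with $V_r\le 1/2$ are the required seeds. With high probability, $\Omega(\gamma\theta N)$ of them have $r\le\theta N/(2m)$. $\square$

The next lemma finds partners for prescribed sources.

**Lemma 5.** *Let $L$ be a fixed set of at most $n$ sources. For each $v\in L$, let $K_v$ be a law on tuples $W\in\Omega^{m-1}$ that make $(v,W)$ good. Let $\sqrt n\le N\le n$. Suppose that for $1\le r\le m-1$, every $r$-source marginal of $\sum_vK_v$ has density at most $N^r/\sqrt T$ relative to the uniform law. Then, with overwhelming probability, $N$ independent uniform points of $\Omega$ supply disjoint tuples that complete all members of $L$ to good packets.*

We also need a continuous version of the spread lemma.

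**Lemma 6.** *Let $(P_1,\dots,P_t)$, with $t\ge2$, be random packets. Suppose that for every $J\subseteq[t]$, the law of $(P_i)_{i\in J}$ is at most $K^{|J|}\pi_0^{\otimes J}$. Then for every $r>0$, with probability at least $0.8$, a sample of $CKt\log t$ seeds contains $t$ distinct seeds lying within $r$ of the respective entries of some possible outcome of $(P_1,\dots,P_t)$. Here $C$ is an absolute constant.*

The last lemma says that independent seeds can absorb what is left.

**Lemma 7.** *Fix $c>0$. Let $L$ be a fixed dispersed set of $\ell$ sources, where $n/T^6\le\ell\le n$ and $m$ divides $\ell$. Suppose that its members satisfy $c\le|x_1|\le|x|\le1$ and $|y|\le\log n$. With high probability, a sample of $\tilde O(\ell)$ seeds has a subfamily whose sources, together with $L$, can be partitioned into packets of absolute bias at most $2\delta$.*

*Proof.* Divide all evidence by $\tau$, so that seeds lie near the packets $O_j$. We construct a random family of *old* packets that can be rearranged with $L$ into *new* packets, and then apply Lemma 6.

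**One source can balance two packets.** Let $v\in L$ have original coordinates $(x,y)$. Put $\omega=x/|x|$, $s=\tau/|x|$, $s'=sy$ and $\hat\omega=(s,\omega)$. Then $s,s'=o(1)$, and (2) becomes

$$\mathsf{bias}(v,W)=\beta_0+\frac{(G^{-1}\hat\omega)_0\,(s'-\langle\beta,\hat\omega\rangle)}{s^2+\langle\hat\omega,G^{-1}\hat\omega\rangle}.$$

This expression is smooth near $W=(z_1,\dots,z_{m-1})$ and $s=s'=0$. If $s=s'=0$ and $W$ lies on the hyperplane $y=x_1$, it equals

$$\omega_1\frac{\langle\bar x,S^{-1}\omega\rangle}{\langle\omega,S^{-1}\omega\rangle},$$

where $\bar x$ and $S$ are those of $W$. In particular, it vanishes at $(z_1,\dots,z_{m-1})$.

Now move $z_{m-1}$ by increasing its first evidence coordinate and its support at the same rate. The new packet's bias has derivative $\omega_1^2/(m-1)\ge c^2/(m-1)$, while the bias of every $O_j$ stays zero. Increasing the support alone changes the bias of $O_j$ at a rate bounded below, by (F3). Thus the two biases have a uniformly nonsingular Jacobian in these two coordinates.

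**The construction.** Take $\ell/m$ old packets of each shape $O_j$, so $t=(m-1)\ell/m$ in total. They have exactly $\ell$ slots of each type $z_i$. Call the slots of type $z_{m-1}$ *pivots* and the others *free*. In each old packet, designate one pivot as *shared*. For a small constant $\kappa'$, fill the slots as follows.

1. Fill each free slot of type $z_i$ with an independent uniform point within $\kappa'$ of $z_i$.
2. Choose independent uniform bijections from the pivots to $L$ and to each of the $m-2$ types of free slots. These define $\ell$ new packets.
3. For each unshared pivot, choose its evidence uniformly within $\kappa'$ of $u_{m-1}$. Set its support so that its new packet has a bias drawn uniformly from $[-\delta,\delta]$.
4. For each shared pivot, choose its last $d-1$ evidence coordinates uniformly within $\kappa'$ of those of $u_{m-1}$. Set its other two coordinates so that its old and new packets have biases drawn independently and uniformly from $[-\delta,\delta]$.

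By the implicit function theorem, for small $\kappa'$ and large $n$ these equations have solutions within $\kappa$ of $z_{m-1}$. This holds uniformly over the compact set of directions $\omega$. Given the earlier steps, an unshared pivot has density $O(1/\delta)$, and a shared pivot has density $O(1/\delta^2)$.

**The old packets are spread.** For $z$ within $\kappa$ of $z_{m-1}$, let $\deg(z)$ count the good packets consisting of $z$, one member of $L$, and one free point of each type.

For fixed free points, at most $\log^2n$ members of $L$ qualify, because $L$ is dispersed. Averaging this count over any one free point gives $O(\delta\ell)$, by (F2). Since $\delta\ell^{m-1}\ge1$, Lemma 1 gives

$$\deg(z)=\tilde O(\delta\ell^{m-1}) \tag{5}$$

with overwhelming probability, for each fixed $z$. Given the free points, the pivots have polynomially bounded densities. By Fubini's theorem, the event $\mathcal G$ that all pivots satisfy (5) therefore has probability at least $1/2$.

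Fix a set $J$ of old packets, containing $b\le2|J|$ pivots. Given the free points and the bijections, the joint density of these pivots is at most

$$\prod_{\text{pivots }z}\frac{C}{\delta}\,\mathbb I[\text{the new packet of $z$ is good}]\ \cdot\prod_{P\in J}\frac1\delta\,\mathbb I[P\text{ is good}].$$

A uniform bijection takes prescribed values at $b$ pivots with probability at most $(e/\ell)^b$. Averaging over the $m-1$ bijections therefore bounds the first product by

$$\prod_z O\!\left(\frac{\deg(z)}{\delta\ell^{m-1}}\right).$$

When the pivots satisfy (5), this is at most $\tilde O(1)^{|J|}$.

The resulting bound does not involve the free points outside $J$, and those inside $J$ have bounded densities. Also, $\pi_0$ has density $\Omega(1/\delta)$ on good packets within $\kappa$ of some $O_j$. Conditioned on $\mathcal G$, the old packets thus satisfy the hypothesis of Lemma 6 with $K=\tilde O(1)$.

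Apply that lemma with $r=\delta^2$ to $\lceil\log n\rceil$ independent batches of seeds. With high probability, one batch succeeds. Substituting its seeds for the old packets changes the bias of each new packet by $O(\delta^2)$. $\square$

*Proof of Theorem 1.* Condition on the sizes of the pools. With high probability, they are all within a factor $1+o(1)$ of their means and exceed $\sqrt n$. Gaussian tail bounds, Markov's inequality and Lemma 2 show that the following also hold with high probability.

- The corpus is dispersed, and every source has $|y|\le2\sqrt{\log n}$.
- At most $n^{da}$ sources have $|y|>\Lambda$, and all of these have $|x|\ge n^{-a}$.
- For each $|j|\le\Lambda+1$, at most $n^{1+o(1)}e^{-j^2/2}$ sources have $y\in[j,j+1)$.

Apply Lemma 4 to the main pool, leaving $|L_0|=\tilde O(n/T^8)$. We finish in three stages. In each, the sources to be covered are independent of the reserve or seeds used to cover them.

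**Stage 1: removing weight.** We cover the sources $v=(x,y)\in L_0$ with $|x|>1/\log n$ or $|y|>\Lambda$, using $R_*$.

To define $K_v$, put $h=\min(|x|,1)/\log n$. Draw a uniform orthogonal matrix $Q$, conditioned on $|\langle Qe_d,x\rangle|\ge|x|/2$. This event has constant probability. Let

$$A=\frac1{\log n}\,Q\operatorname{diag}(1,\dots,1,h).$$

Give partner $i$ the evidence $A\xi_i$, where the $\xi_i$ are independent and uniform in $B(u_i)$. Since $|A^{-1}x|\ge\frac12\log^2n$, (F2) gives $w_vy=o(1)$ and partner weights $1/(m-1)+o(1)$.

Draw $m-2$ partner supports uniformly from $[-1,1]$. Set the last so that the bias is a uniform draw from $[-\delta,\delta]$. All partners then lie in $\Omega_*$. Given the evidence, the supports have joint density $O(1/\delta)$, and their proper marginals have bounded densities.

Given $Q$, any $r$ of the evidence vectors have joint density $\tilde O(h^{-r})$. This density vanishes unless each vector, multiplied by $\log n$, has inner product at most $h$ in absolute value with $Qe_d$. By the last property of the frame, any $\min(r,d-1)$ of these multiplied vectors have Gram determinant bounded below. So only a fraction $O(h^{\min(r,d-1)})$ of the matrices $Q$ contribute at a given point. After averaging over $Q$, the density is

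$$\tilde O\big(h^{-\max(r-d+1,\,0)}\big).$$

We now check Lemma 5 with $N=|R_*|\sim n/T^6$. For $r\le m-2$, the marginals of $\sum K_v$ are at most

$$\tilde O\big(n/T^8+n^{da}\,n^{ra}\big)\le N^r/\sqrt T,$$

by (3). For $r=m-1$, the partners' Gram matrix has least eigenvalue at least $n^{-2a}/\tilde O(1)$. Dispersion then allows only $\log^2n$ nonzero terms at any point, so the density is

$$\tilde O\big(n^{(m-d)a}/\delta\big)=\tilde O\big(n^{m-1-\varepsilon}\big)\le N^{m-1}/\sqrt T.$$

**Stage 2: offsetting.** The remaining sources of $L_0\cup R_*$ have $|x|\le1/\log n$ and $|y|\le\Lambda$. We cover those with $y\in[j,j+1)$ using $R_j$.

Give partner $i$ uniform evidence in $B(u_i)$. Choose the supports as in Stage 1, but centered at $-y/(m-1)$. By (F1), all partners lie in $\Omega_j$. This law has density $\tilde O(1/\delta)$, and its proper marginals have density $\tilde O(1)$.

The number of sources from $L_0$ in class $j$ is at most

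$$n^{1+o(1)}\min\big(T^{-8},e^{-j^2/2}\big)\le n^{1+o(1)}T^{-6}e^{-j^2/8}\le n^{o(1)}|R_j|/T.$$

Here we used $\min(A,B)\le A^{3/4}B^{1/4}$ and $m\ge3$. The same final bound holds for sources from $R_*$, which occur only when $|j|\le m$. This verifies the hypothesis of Lemma 5 for $r\le m-2$.

For $r=m-1$, it follows from dispersion and the estimate

$$\delta|R_j|^{m-1}\ge T^{-5(m-1)}\,\delta\,n^{m-1-\frac{1-da+\varepsilon}{m-1}-o(1)}\ge n^{\varepsilon/3},$$

which uses (3).

**Stage 3: absorbing.** The uncovered set $L$ now consists of the unused members of the reserves $R_j$. Only a vanishing fraction of each was used, so $|L|=\Theta(n/T^5)$. Since every other source lies in a packet, $m$ divides $|L|$. The frame has nonzero first coordinates, so $L$ satisfies the hypotheses of Lemma 7.

The set $L$ is independent of the seeds. Lemma 7 needs $\tilde O(n/T^5)$ of them, and our family of packets contains the first $n/(T^4\tilde O(1))$. Replacing the selected seeds by the new packets gives a partition of the whole corpus with absolute biases at most $2\delta$. $\square$

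### 3.2. Lower Bound

A single source is enough to rule out a better exponent.

**Theorem 3.** *In every regular model with fixed $m\ge d+2$, and for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\Pr\left[\mathsf{cover}\ge k^{-\alpha-\varepsilon}\right]=1.$$

*Proof.* We may take $\varepsilon<1/2$ and work with the threshold $\delta=n^{-\alpha-\varepsilon}$. Put $\lambda=\sqrt{2(1-da-\varepsilon)\log n}$. A source has $|x|\le n^{-a}$ and $y\in[\lambda,\lambda+1]$ with probability $n^{-1+\varepsilon+o(1)}$, so with high probability one exists.

Condition on the first such source $v=(x,y)$. The others remain independent, with densities at most $(1+o(1))p$. By a union bound, it suffices to show that $m-1$ fresh sources $W$ satisfy

$$\Pr\big[|\mathsf{bias}(v,W)|\le\delta\big]=o\big(n^{-(m-1)}\big).$$

Condition on the evidence of $W$. Let $\nu$ be the Euclidean norm of the partners' weights. If $\nu=0$, the bias is $y>\delta$. Otherwise put $\varrho=|w_v|/\nu$. Since the weights sum to one, $1/\nu\le\varrho+\sqrt m$.

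The bias is normal with mean $w_vy+O(\nu)$ and variance $\nu^2$. The conditional probability is therefore at most

$$\delta\,(\varrho+\sqrt m)\exp\left(-\tfrac12\big(\varrho(\lambda-1)-C\big)_+^2\right), \tag{6}$$

which is always $O(\delta)$.

Let $s$ be the least singular value of the matrix with rows $x_j-x$. If $s\le t$, then some vector in a $t$-net of the unit sphere has inner product $O(t)$ with all $m-1$ rows. The net has $O(t^{-(d-1)})$ elements, so $\Pr[s\le t]=O(t^{m-d})$. The case $s\le n^{-a}\log n$ thus contributes $\tilde O(\delta n^{-(m-d)a})$.

Suppose instead that $s>n^{-a}\log n$. By (1), the weights are the values of an affine function $c_0+\langle c,\cdot\rangle$ at the evidence vectors. Multiplying by the weights and summing gives $c_0=|w|^2$, where $w$ is the full weight vector. Also $w_j-w_v=\langle c,x_j-x\rangle$, so $|c|=O(|w|/s)$. Using $|w|\ge1/\sqrt m$, we obtain

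$$w_v=|w|^2+\langle c,x\rangle\ge|w|\left(\frac1{\sqrt m}-o(1)\right).$$

Since $|w|^2=w_v^2+\nu^2$, it follows that $\varrho^2\ge1/(m-1)-o(1)$. Hence (6) is at most

$$\delta\,n^{o(1)}e^{-\lambda^2/(2(m-1))}\le\delta\,n^{-(m-d)a+\varepsilon/2+o(1)},$$

by (3). The two cases together contribute at most $n^{-(m-1)-\varepsilon/2+o(1)}$. $\square$

## 4. Discussion

Some variation in the evidence is essential. If all sources have the same evidence, Halpern & Procaccia define the bias as the mean support. The biases of the packets then average to the bias of the corpus, so no partition improves on it. In a regular model this constraint disappears, which explains both the strength of the guarantee and the possibility of gerrymandering. We do not treat evidence distributions with atoms.

The basic construction groups sources that are nearly identical, and obtains a zero intercept by tilting the fitted hyperplane. Such packets are hardly balanced in the everyday sense. Theorem 2 avoids them when a suitable law $\pi^\star$ exists, but they show that a test of balance should examine more than the intercept.

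Finally, our results are asymptotic existence statements for fixed $m$ and $d$. The proof gives no polynomial-time algorithm, and it does not determine the factor $k^{o(1)}$. Both questions remain open.

## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

Barak-Pelleg, D. and Berend, D. Power and limits of subset selection in statistical estimation. arXiv:2607.03391, 2026.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Deville, J.-C. and Tillé, Y. Efficient balanced sampling: The cube method. *Biometrika*, 91(4):893–912, 2004.

Ehard, S., Glock, S., and Joos, F. Pseudorandom hypergraph matchings. arXiv:1907.09946, 2019.

Flanigan, B., Gölz, P., Gupta, A., Hennig, B., and Procaccia, A. D. Fair algorithms for selecting citizens' assemblies. *Nature*, 596:548–552, 2021.

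Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

Halpern, D. and Procaccia, A. Unbiased information packets. Manuscript.

Johansson, A., Kahn, J., and Vu, V. Factors in random graphs. *Random Structures & Algorithms*, 33(1):1–28, 2008.

Kim, J. H. and Vu, V. H. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20(3):417–434, 2000.

Liggett, T. M., Schonmann, R. H., and Stacey, A. M. Domination by product measures. *Annals of Probability*, 25(1):71–95, 1997.

Ma, Y., Nowak, R., Rigollet, P., Zhang, X., and Zhu, X. Teacher improves learning by selecting a training subset. In *Proceedings of AISTATS*, 2018.

Molloy, M. and Reed, B. Near-optimal list colorings. *Random Structures & Algorithms*, 17:376–402, 2000.

Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

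Müyesser, A. and Pokrovskiy, A. A random Hall–Paige conjecture. arXiv:2204.09666, 2022.

Rödl, V. On a packing and covering problem. *European Journal of Combinatorics*, 6(1):69–78, 1985.

Rödl, V., Ruciński, A., and Szemerédi, E. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15:229–251, 2006.

Schuller, R. and Ganacim, F. Dataset pruning from first principles: A label-free linear programming approach. arXiv:2610.10347, 2026.

Simpson, E. H. The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society, Series B*, 13(2):238–241, 1951.

# Appendix

## A. Missing Proofs

### A.1. Proof of Lemma 1

We use induction on $s$, the case $s=0$ being trivial. Let $F(z)$ be the sum over the first $s-1$ samples, with the last variable fixed at $z$. The induction hypothesis gives a bound $\mu'=\tilde O(\mu)$ such that, with overwhelming probability, $F(z)\le\mu'$ at every point of the last sample and $N\,\mathbb E_zF(z)\le\mu'$.

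Given the first $s-1$ samples, the values of $\min(F,\mu')$ on the last sample are independent. When their total mean is at most $\mu'$, Chernoff's inequality bounds their sum by $\mu'\log^2n$ with overwhelming probability.

For a single sample, choose $O(\log n)$ colorings of its indices such that every ordered tuple of distinct indices receives the colors $1,\dots,s$ in at least one. Random colorings have this property. Now apply the first part to each coloring. $\square$

### A.2. Proof of Lemma 2

Fix $W$ as in the definition. The numerator of $w_v$ in (2) is an affine function of $x$, with constant term $(G^{-1})_{00}\ge1/(m-1)$. Since $\mathcal D$ has bounded support and density, this function has absolute value at most $t$ with probability $O(t)$. The denominator is $O(n^{2a+1/10})$.

Given $x$, the packet $(v,W)$ is good with probability at most $\min(1,\delta/|w_v|)$. Its overall probability is therefore $\tilde O(\delta n^{2a+1/10})\le1/n$, by (3).

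By (2), the set of such $v$ is defined by two quadratic inequalities. These sets form a class of bounded VC dimension. For such a class, the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that with high probability every set $E$ satisfies

$$P_n(E)-P(E)=O\Big(\sqrt{P_n(E)\log n/n}\Big),$$

where $P$ is the sampling law and $P_n$ is the empirical law. Each of our sets thus contains $O(\log n)$ sources. $\square$

### A.3. Proof of Lemma 3

Let $\mu_0$ be the one-source marginal density of $\pi_0$. To compute it, replace the support of another source by the bias as a variable of integration, which is possible by (F3). The integrand is then smooth, and the interval of length $2\delta$ cancels the normalization. Hence $\mu_0$ has height and Lipschitz constant $\tilde O(1)$.

On the support of $\mu_0$, the density $q$ is bounded below. Choose $\gamma=1/\tilde O(1)$ such that $q'=q-\gamma\mu_0\ge q/2$.

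Tile $\mathbb R^{d+1}$ by cubes of side $h=T^{-16}$. Keep a cube with center $z_0=(x_0,y_0)$ if $|x_0|\ge\sqrt h$, $|y_0|\le\log n$, and $q'\ge h$ throughout the cube. The bounded density $q'$ is $\tilde O(1)$-Lipschitz away from the boundaries of $\tilde O(1)$ convex sets. Replacing it by its infimum on kept cubes, and by zero elsewhere, therefore loses mass $\tilde O(\sqrt h)=\tilde O(\theta^2)$.

For each kept cube we construct a good packet whose members are almost uniform in the cube. Let $Q$ be an orthogonal map sending $e_1$ to $x_0/|x_0|$, and put

$$x_i=x_0+h^2Q\xi_i.$$

Here $(\xi_1,\dots,\xi_m)$ is uniform in a fixed small neighborhood of a generic configuration, so that all quantities $\langle\xi_i-\bar\xi,S_\xi^{-1}e_1\rangle$ are bounded away from zero. By (1), every weight has absolute value $\Theta(|x_0|/h^2)$.

Let $\varphi(x)=\langle x,x_0\rangle/|x_0|^2$ and $y_i=y_0\varphi(x_i)+r_i$. Draw $r_1,\dots,r_{m-1}$ uniformly from $[-h^2,h^2]$. Set $r_m$ so that the bias $\sum w_ir_i$ is a uniform draw from $[-\delta,\delta]$. The resulting packet lies within $\tilde O(h^{3/2})$ of $z_0$ and has density at most $T^{O(1)}/\delta$.

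Next draw $z'$ uniformly from the cube with a margin of width $\tilde O(h^{3/2})$ removed. Apply to all $m$ sources the map

$$z=(x,y)\longmapsto z+\varphi(x)(z'-z_0).$$

This map acts linearly on evidence, with determinant $1+o(1)$, and adds a linear function of evidence to support. It therefore preserves both weights and bias.

For each fixed source of the packet, $\varphi(x)=1+O(h^{3/2})$. Its image thus lies in the cube, with density at most $1+\tilde O(\sqrt h)$ times the uniform density. Order the packet at random, and give its law the coefficient $(1-\tilde O(\sqrt h))\,h^{d+1}\inf q'$. Let $\pi$ be the sum of these measures and $\gamma\pi_0$.

Properties 1 and 3 hold by construction. The Lebesgue density of $\pi$ is at most $T^{O(1)}/\delta$, and on its support all weights are bounded away from zero. Integrating out any one support value therefore contributes a factor $O(\delta)$. All other coordinates range over sets of volume $\tilde O(1)$, and $q\ge h$ on the support. This proves property 2. $\square$

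### A.4. The Packets Inside $U$ in Lemma 4

Given $Z_i$, the mean of $c(i)$ is the one-source marginal of $g$ at $Z_i$. Only pairs of tuples that share a further index contribute to its conditional variance, which is $\tilde O(n^{-a})$ on average by (4). Lemma 3 then gives

$$\mathbb E|c(i)-1|=\tilde O(\theta^2). \tag{7}$$

Condition on sources satisfying (4). By (7), with high probability the number of marks is $(1+o(1))\theta N/m$. The expected number of intersecting pairs of marks is $\tilde O(\theta^2N)$. Hence, with high probability, $|M|\ge\theta N/(2m)$, and only $\tilde O(\theta^2N)$ indices lie outside both $M$ and $U$.

Let $c'(i)$ be the mass of tuples containing $i$ whose other members all lie in $U$. Let $N_j$ count the marks on tuples containing $j$, and put

$$D_i=\sum_{j\ne i}c(i,j)N_j.$$

Then $D_i\ge c(i)-c'(i)$. A tuple $I\ni i$ contributes $c(I)\big(\sum_{j\in I\setminus\{i\}}N_j-1\big)_+$ to the difference. By (4) and the second factorial moment, the expected difference is $\tilde O(\theta^2+\theta n^{-a})$.

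Over the marks, $D_i$ has variance $\tilde O(\theta n^{-a})$ and mean $\theta\sum_jc(i,j)c(j)$. Since $\sum_jc(i,j)=(m-1)c(i)$, equations (4) and (7) yield

$$\mathbb E\sum_i\big|c'(i)-(1-(m-1)\theta)\big|=\tilde O(\theta^2N). \tag{8}$$

Form a hypergraph on $U$ by keeping each $m$-set independently, with probability $n^{a/2}$ times the total mass of its orderings. All edges are good packets. With overwhelming probability, every pair of vertices lies in at most $\log^2n$ edges.

Let $\Delta=\lfloor n^{a/2}(1-(m-1)\theta)\rfloor$. By (8) and the variance of the degrees, the expected sum of $|\deg(i)-\Delta|$ over $U$ is $\tilde O(\theta^2N\Delta)$. Delete edges at vertices of excess degree until the maximum degree is at most $\Delta$. With high probability, at least $\Delta(|U|-\tilde O(\theta^2N))/m$ edges remain.

We now use a theorem of Molloy & Reed (2000), as stated by Ehard et al. (2019, Theorem 2.1). For large $\Delta$, the edges of an $m$-uniform hypergraph with degrees at most $\Delta$ and pair degrees at most $\sqrt\Delta$ split into at most $\Delta+\Delta^{1-1/(2m)}\log^5\Delta$ matchings. By the choice of $T$, these matchings leave $\tilde O(\theta^2N)$ vertices of $U$ uncovered on average. Take the largest. $\square$

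### A.5. Proof of Lemma 5

Divide the points into $\lceil\log^2n\rceil$ batches of equal size $N'$, ignoring any remainder. Within a batch, propose each pair $(v,W)$ an independent Poisson number of times. The mean is the density of $K_v$ at $W$, divided by twice the number of ordered $(m-1)$-tuples of distinct batch points. The expected number of proposals for $v$ is then $1/2$.

Two proposals *clash* if they share $v$ or a batch point. Count ordered pairs consisting of a proposal for $v$ and another proposal that clashes with it. Pairs with no common batch point contribute at most $1/4$ in expectation. Pairs with exactly $r\ge1$ common points contribute $O((N/N')^r/\sqrt T)=o(1)$, by the bound on marginals.

So the expected number of proposals for $v$ with no clash is at least $1/5$. There is at most one such proposal, so it exists with probability at least $1/5$. The batches are independent, so with overwhelming probability every $v$ succeeds in some batch. Choosing one successful proposal for each $v$ gives disjoint packets. $\square$

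### A.6. Proof of Lemma 6

We use the spread lemma in the form of Mossel et al. (2022, Theorem 1.2). Let $A$ be a random subset of a finite set, with $|A|\le t$ and $\Pr[E\subseteq A]\le R^{-|E|}$ for every set $E$. Keep each element of the ground set independently with probability at least $C_0\log t/R$, where $C_0$ is absolute. Then, with probability at least $0.9$, the kept elements contain a possible value of $A$.

Partition the support of $\pi_0$ into finitely many cells of diameter at most $r$. For a large integer $b$, cut each cell into pieces of $\pi_0$-measure $1/b$ and a smaller remainder. If $b$ is large enough, then with probability at least $1/2$ the packets $P_i$ lie in distinct full pieces. Condition on this event, and let $A$ be the set of these pieces. For nonempty $E$,

$$\Pr[E\subseteq A]\le2(Kt/b)^{|E|}\le(2Kt/b)^{|E|}.$$

Draw a Poisson number of seeds, with mean $4C_0Kt\log t$. The pieces are occupied independently, each with probability at least $2C_0Kt\log t/b$. The spread lemma gives the conclusion with probability at least $0.9$. By Markov's inequality, the number of seeds exceeds ten times its mean with probability at most $0.1$. $\square$

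### A.7. Proof of Theorem 2

Fix a small constant $\eta'>0$. Restrict $\pi^\star$ to a symmetric compact set of nondegenerate packets whose sources have $x\ne0$ and lie in the interior of $\{p>0\}$. Choose the set so that the lost mass is at most $\eta'$.

Consider a random map

$$(x,y)\mapsto(Ax,\ y+\langle b,x\rangle),$$

where $(A,b)$ has a smooth density supported very close to $(I,0)$. Applied to a whole packet, it preserves weights and bias. The image of a fixed source with $x\ne0$ has a density that is jointly smooth in the source and its image. If the map is close enough to the identity, the image of the restricted law has marginal density at most $(1+\eta')p$.

Before applying the map, approximate the restricted law weakly by a finite symmetric combination of unbiased packets with nonzero weights. Such packets are dense: perturb the evidence generically, and subtract the resulting bias from all supports. Replace each of them by a law with density proportional to a smooth bump of small fixed radius times $\mathbb I[\text{good}]$.

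The smoothing density is uniformly continuous, so a fine enough approximation changes the smoothed marginal uniformly little. After multiplying by $1-3\eta'$, we obtain an exchangeable measure $\pi_1$ on good packets with the following properties:

- its density is $O(1/\delta)$, and its weights are bounded away from zero;
- its marginal is Lipschitz and at most $(1-\eta')p$, and $p$ is bounded below on the support of this marginal;
- $\int\Phi\,d\pi_1\ge\mathbb E_{\pi^\star}\Phi-O(\eta')$.

In Appendix A.3, subtract this marginal from $q$ at the start, and add $\pi_1$ to $\pi$ at the end. Lemma 3 then holds with $\pi\ge\pi_1$.

In Appendix A.4, Chebyshev's inequality and (4) give, with high probability,

$$\sum_Ic(I)\Phi(Z_I)=\frac Nm\left(\int\Phi\,d\pi+o(1)\right).$$

Restricting to $U$ removes $o(N)$ of the mass. Sampling and deleting edges changes the normalized sum by a further $o(N)$. The Molloy–Reed matchings therefore have average total $\Phi$-value at least $(N/m)(\int\Phi\,d\pi_1-o(1))$.

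Discard the matchings that leave more than $\log n$ times the average number of vertices uncovered. They form a vanishing fraction. Among the rest, choose the one with the largest total $\Phi$-value. This choice depends only on the sources in $U$ and the fresh randomness, so Lemma 4 still holds. These packets are never broken up later, and $N=(1-o(1))n$. Taking $\eta'$ small enough completes the proof. $\square$
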